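# Finsler Geometry from a Single Label

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finslerian graph neural networks are trained by comparing a nonlinear heat flow, at one instant, with labels on part of a point cloud. We ask how much geometry such labels contain. Consider the temperature at one fixed point of a closed manifold and one fixed time, as a function of the initial state. We prove that, for short times, this scalar function determines a smooth Finsler metric on the whole manifold if and only if the metric is not Riemannian. If the metric is Riemannian on no open set, every positive time suffices. No reversibility, analyticity, or curvature assumption is needed, and no gauge freedom remains. With labels at all points, every Finsler metric is determined at every time.

## 1. Introduction

A diffusion model is interpretable when its parameters describe the geometry of the domain. Roddenberry and Baraniuk (2026) built such a model by discretizing the Finsler Laplacian and learning the norm that defines it. In their experiments, labels on a fifth of the nodes at one final time were enough to approximate a constant Randers metric on a flat torus.

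Reading a learned metric as the true one requires a uniqueness theorem. A general Finsler metric has a different unit ball at every point. The labels see neither the unlabeled region nor the passage of time, so different metrics might produce the same labels for every input.

For linear diffusion and one labeled point, this always happens. We show that non-Euclidean unit balls remove the ambiguity. For short times, one small non-Euclidean region is enough to make the entire metric identifiable, however far that region lies from the labeled point. Our contributions are:

1. A proof that one labeled point determines every nowhere Riemannian metric, at any observation time (Theorem 1(a)).
2. An exact description, for short times, of the metrics that one labeled point determines (Theorem 1(b), (c)).
3. A proof that the full time-$T$ map determines every Finsler metric (Theorem 2).
4. Consistency of least squares with one noisy label per example (Corollary 3).

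**Related Work.** The Finsler heat flow was developed by Ohta and Sturm (2009), and Ohta and Suzuki (2024) related its short-time behavior to distance. Uniqueness results for Finsler metrics have mostly used geodesic data (de Hoop et al., 2019, 2026; Eptaminitakis and Stefanov, 2026). Alberola et al. (2026) recover a potential in the linear heat equation from the full initial-to-final map.

Using nonlinearity to solve inverse problems is an established idea (Sun and Uhlmann, 1997; Kurylev et al., 2018), and it is known to permit measurements at a point. Tzou (2021) and Nursultanov et al. (2023) recover geometry from semilinear waves recorded over time by one observer. Salo and Tzou (2022) recover a semilinear elliptic potential from one boundary point. Kian (2023) recovers quasilinear terms that do not depend on position from boundary measurements at points.

These are the closest results we know. Here the observation is at one point of *spacetime*, and the unknown is the leading coefficient, an arbitrary function of position and direction. Moreover, a non-Riemannian flow is not differentiable at constant states, so the usual higher-order linearization about zero is unavailable.

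## 2. Labels of the Finsler Heat Flow

Let $M$ be a closed, connected, smooth manifold of dimension $d\ge2$. Fix a probability measure $\mu$ with smooth positive density, and take divergences with respect to it. We write $\nabla f$ for the differential of $f$.

A Finsler metric $F$ is always smooth away from the zero section and strongly convex, but it need not be symmetric. In terms of the dual norm $F^*$, put
$$H(x,\xi)=\tfrac12F^*(x,\xi)^2,\qquad J=\partial_\xi H,\qquad A=\partial^2_\xi H,\qquad C=\partial_\xi^3H.$$
The heat flow $u(t)=P_tf$ is the gradient flow of $\int H(x,\nabla u)\,d\mu$ in $L^2(\mu)$:
$$\partial_tu=\operatorname{div}J(x,\nabla u),\qquad u(0)=f.\tag{1}$$
Solutions are continuous for $t>0$. Fixing $y\in M$ and $T>0$, define the *label*
$$\ell_F(f)=(P_Tf)(y).$$

Call $x$ a *Euclidean point* if $H(x,\cdot)$ is quadratic, and let $U$ be the open set of all other points. Then $F$ is Riemannian exactly when $U$ is empty. We call $F$ *nowhere Riemannian* when $U$ is dense.

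**Example 1.** For a Randers cometric $F^*(x,\xi)=\|\xi\|_x+\xi\cdot v(x)$, we have $U=\{v\ne0\}$. A flat torus with a constant nonzero drift is therefore nowhere Riemannian.

**Example 2.** Let $\mu$ be the uniform measure on a sphere and let $y$ be a pole. Multiply the round metric, in the directions tangent to the parallels, by any smooth positive function equal to one near the poles. Functions of latitude diffuse exactly as before, so the heat kernel based at $y$ is unchanged. This gives an infinite-dimensional family of Riemannian metrics, not all isometric, with the same labels for every $T$.

### 2.1 What a Label Determines

We say that *the label determines $F$* if every Finsler metric $F'$ on $M$ with $\ell_{F'}=\ell_F$ on $C^\infty(M)$ is equal to $F$.

**Theorem 1.** *Let $F$ be a Finsler metric on $M$, and let $y\in M$ be arbitrary.*

*(a) If $F$ is nowhere Riemannian, the label determines $F$ for every $T>0$.*

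*(b) If $F$ is not Riemannian, the label determines $F$ for every $T\le T_0$. Here $T_0>0$ depends only on $M$, $\mu$, and the ellipticity bounds of $A$ relative to a fixed background metric.*

*(c) If $F$ is Riemannian, the label does not determine $F$ for any $T>0$.*

The exception disappears when all points are labeled.

**Theorem 2.** *If two Finsler metrics on $(M,\mu)$ have the same map $P_T$ for one $T>0$, they are equal.*

The proofs occupy Appendices A–E. Informally, two mechanisms are at work.

At a non-Euclidean point, a fast ripple in $f$ creates a net flux of heat as it decays. The label feels this flux, and its first two asymptotic terms identify $H$ on $U$ up to a locally constant factor (Appendix C). For this we must know that the label is sensitive to every direction of flux. That requires an argument, because the linearized equation has discontinuous coefficients (Appendices B and C.2).

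At a Euclidean point there is no such flux. Instead we put a heat source there and an exponentially faint pattern in $U$. The pattern controls the direction of $\nabla u$, and hence the conductivity, until heat from the source overwhelms it. The label records when this happens, and so measures distance (Appendix D).

## 3. Learning Geometry from One Label per Example

Give the set of Finsler metrics the topology of uniform convergence of $A$ on the unit cosphere bundle.

**Corollary 3.** *Let $F$ and $T$ be as in Theorem 1(a) or (b), and let $\mathcal F$ be a compact set of Finsler metrics containing $F$. Let $f_1,f_2,\dots$ be i.i.d. in $L^2(\mu)$, with full support and finite second moment. Observe $Y_j=\ell_F(f_j)+e_j$, where the errors are i.i.d., centered, square integrable, and independent of the inputs. If $\widehat F_N$ minimizes*
$$\frac1N\sum_{j=1}^N\big(\ell_{F'}(f_j)-Y_j\big)^2$$
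*over $F'\in\mathcal F$ up to an error tending to zero, then $\widehat F_N\to F$ almost surely.*

The proof is in Appendix E. The allowance for error means that $\ell_{F'}$ may be replaced by a graph discretization, provided the resulting error in the loss vanishes uniformly over $\mathcal F$. The smoothness assumption excludes the piecewise quadratic energies of ReLU networks.

## 4. Conclusion

Anisotropy that cannot be described by an inner product makes a metric identifiable from one point at one time. The price is that the input must vary. Our results concern the map $f\mapsto\ell_F(f)$ rather than one input-output pair, and they give no rate of convergence. One case of the uniqueness question remains open: $T>T_0$, for a metric that is Riemannian on an open set but not everywhere.

## Appendix A. Background

Norms and unsubscripted distances refer to the background Riemannian metric. We write $\langle\cdot,\cdot\rangle$ for the $L^2(\mu)$ pairing and $\mathsf H^s$ for Sobolev spaces. Coordinate balls are taken inside charts in which $\mu$ is Lebesgue measure. Repeated indices are summed, and the argument $x$ is often omitted. We define $A(x,0)$ by continuity at Euclidean points and as the identity elsewhere. Choose $\Lambda$ with $\Lambda^{-1}\le A\le\Lambda$.

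### A.1 Minkowski Norms

Homogeneity gives
$$A(\xi)\xi=J(\xi),\qquad C(\xi)[\xi,\cdot,\cdot]=0.\tag{2}$$
A positive definite quadratic form in $d\ge2$ variables has no real linear factor, so it is prime in the real polynomial ring.

**Lemma 4.** *Let $x\in U$. Then (i) the vectors $C(x,\xi)[\cdot,\omega,\omega]$ span $T_xM$ as $\xi\neq0$ and $\omega$ vary, and (ii) the forms $A(x,\xi)$, $\xi\ne0$, are not all proportional.*

*Proof.* (i) If $\eta\ne0$ annihilates these vectors, then $A(\xi)=A(\xi+t\eta)\to A(\eta)$ as $t\to\infty$, for all $\xi$ not parallel to $\eta$. So $A$ is constant and $x\notin U$.

(ii) If $A(\xi)=\kappa(\xi)A(\xi_0)$, then $0=C(\xi)[\cdot,\xi,\xi]=A(\xi_0)[\xi,\xi]\,\partial_\xi\kappa$. Again $A$ is constant. ∎

### A.2 Parabolic Equations

Call a measurable symmetric tensor $\bar A(x,t)$ *admissible* if $\Lambda^{-1}\le\bar A\le\Lambda$. We use four standard facts.

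**(P1)** For admissible $\bar A$, the equation $\partial_tv=\operatorname{div}(\bar A\nabla v)$ satisfies the maximum principle, local energy inequalities, and interior Hölder estimates. Its fundamental solution has unit mass and two-sided Gaussian bounds. On bounded time intervals the constants depend only on $M,\mu,\Lambda$ (Aronson, 1967; Saloff-Coste, 1992).

**(P2)** Bounded solutions of (1) satisfy interior Hölder estimates for $\nabla u$ in terms of $\sup|u|$. These hold up to $t=0$ in terms of $\|f\|_{C^2}$. Where $\nabla u$ is bounded away from zero, Schauder estimates give higher regularity (Ladyzhenskaya et al., 1968, Chapters IV–V; Ohta and Sturm, 2009).

**(P3)** Suppose $-\partial_tW=\operatorname{div}(\bar A\nabla W)$, with $W$ and the admissible tensor $\bar A$ smooth on a neighborhood of $\Omega\times\{0\}$ in $\Omega\times[0,\infty)$. If $\Omega$ is open and connected and $W(0)$ is constant on a nonempty open subset, then $W(0)$ is constant on $\Omega$. This follows by chaining the doubling inequality of Escauriaza et al. (2006, Theorem 2).

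**(P4)** Let fluxes $J^n(x,t,\cdot)$ vanish at zero, be uniformly Lipschitz and strongly monotone, and converge pointwise for almost every $(x,t)$. If the initial data converge in $L^2$, the solutions converge in $C_tL^2\cap L^2_t\mathsf H^1$. To see this, subtract the equations, test with the difference, and use dominated convergence.

Let $W[\bar A]$ solve $-\partial_tW=\operatorname{div}(\bar A\nabla W)$ with $W(T)=\delta_y$. By (P1), uniformly in admissible $\bar A$,
$$\|W\|_{C^\alpha(M\times[0,T/2])}+\|\nabla W\|_{L^2(M\times(0,T/2))}\le K_0.\tag{3}$$
By (P4) and duality, $\bar A\mapsto W[\bar A](0)$ is continuous from convergence in measure to $C(M)$.

If $u,u'$ solve (1) with data $f,f'$, then $u'-u$ solves the linear equation with the admissible *secant coefficient*
$$\bar A_{f,f'}=\int_0^1A\big((1-s)\nabla u+s\nabla u'\big)\,ds.$$
Writing $w_{f,f'}=W[\bar A_{f,f'}](0)$, we obtain
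$$\ell_F(f')-\ell_F(f)=\langle w_{f,f'},f'-f\rangle.\tag{4}$$
In particular, labels that agree on $C^\infty(M)$ agree on $L^2(\mu)$.

### A.3 Proof of Theorem 1(c)

Here $\ell_F(f)=\langle w,f\rangle$, where the heat kernel $w$ is smooth. It is nonconstant, since otherwise injectivity of the linear heat semigroup would make the kernel constant at all positive times.

Take a component $\Sigma$ of a regular level set of $w$ that avoids $y$. On a thin neighborhood $\Sigma\times I$, use $s=w$ as a coordinate and write $\mu=\rho\,\mu_\Sigma\otimes ds$. Since $\dim\Sigma\ge1$, there is a nonzero $\mu_\Sigma$-divergence-free field $Y$ on $\Sigma$. For $0\ne\chi\in C_c^\infty(I)$, the short-time flow $\Phi$ of $\chi(s)Y/\rho$ preserves $\mu$, $w$, and $y$. Therefore
$$\ell_{\Phi^*F}(f)=\langle w,f\circ\Phi^{-1}\rangle=\ell_F(f).$$
The map $\Phi$ is not the identity but fixes an open set pointwise. So it is not an isometry, and $\Phi^*F\ne F$. ∎

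## Appendix B. Sensitivity of the Label

### B.1 The Label Sees More than the Mean

The secant coefficients are too rough for backward uniqueness theorems to show that $w_{f,f'}$ is nonconstant. We instead find data for which they are nearly independent of time.

**Lemma 5.** *There are a nonempty open set $\mathcal O\subset L^2$ and a mean-zero function $z$ such that $\langle w_{f,f'},z\rangle\ge1$ for all $f,f'\in\mathcal O$.*

*Proof.* We linearize repeatedly at eigenfunctions. Put $\varphi_0=1$, $Z_0=M$, and $J_0=J$. Given $J_{k-1}$, let $\varphi_k$ minimize $\int J_{k-1}(\nabla\varphi)\cdot\nabla\varphi\,d\mu$ over $L^2$-unit vectors orthogonal to $\varphi_0,\dots,\varphi_{k-1}$. Let $\lambda_k$ be the minimum. Define
$$Z_k=Z_{k-1}\cap\{\nabla\varphi_k=0\},\qquad A_\infty=A(\nabla\varphi_k)\ \text{ on }Z_{k-1}\setminus Z_k.$$
Let $J_k(\xi)$ be $J(\xi)$ on $Z_k$ and $A_\infty\xi$ elsewhere. On $Z_\infty=\bigcap Z_k$, let $A_\infty$ be the identity.

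By (2), $J_{k-1}(\nabla\varphi_k)=A_\infty\nabla\varphi_k$. Inductively, $\varphi_k$ is an eigenfunction of $-\operatorname{div}(A_\infty\nabla)$ with eigenvalue $\lambda_k$: the multipliers of the orthogonality constraints vanish because this operator is symmetric. Hence $\lambda_k\to\infty$.

An eigenfunction orthogonal to every $\varphi_k$ would bound all the minima $\lambda_k$. So the $\varphi_k$ form a complete eigenbasis. Their span is dense in $\mathsf H^1$, which forces $\mu(Z_\infty)=0$.

Let $P^{(k)}$ be the flow of $J_k$. Then $P_t^{(k-1)}\varphi_k=e^{-\lambda_kt}\varphi_k$. The one-sided difference quotients of $J_{k-1}$ along this solution converge pointwise to $J_k$. By (P4), as $s\downarrow0$,
$$s^{-1}\big(P_t^{(k-1)}(\varphi_k+sg)-e^{-\lambda_kt}\varphi_k\big)\to P_t^{(k)}g\quad\text{in }C_tL^2\cap L_t^2\mathsf H^1.\tag{5}$$

Fix $\delta>0$ and choose $N$ with $T\mu(Z_N)<\delta$. Call a covector at $x$ *good* if it lies in the open cone $\{\xi\ne0:|A(x,\xi)-A_\infty(x)|<\delta\}$. We claim that for each $k\le N$ there is $g_k$ such that $\nabla P^{(k)}_tg_k$ is good on $(Z_k\setminus Z_N)\times(0,T)$, outside a set of measure less than $\delta$.

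This is vacuous for $k=N$. Given $g_k$, take $g_{k-1}=\varphi_k+sg_k$. By (5), the new gradient converges in measure to $e^{-\lambda_kt}\nabla\varphi_k$ on $Z_{k-1}\setminus Z_k$. After division by $s$, it converges in measure to $\nabla P_t^{(k)}g_k$ on $Z_k$. A small $s$ therefore completes the downward induction.

For $f,f'$ in a small ball $\mathcal O$ around $g_0$, it follows that $|\bar A_{f,f'}-A_\infty|<2\delta$ outside a set of measure $3\delta$. Thus $w_{f,f'}$ is as close as we like to $w_\infty=W[A_\infty](0)$. The self-adjoint semigroup of $A_\infty$ is injective, so $w_\infty$ is nonconstant. Take $z=2(w_\infty-1)/\|w_\infty-1\|_{L^2}^2$ and $\delta$ small. ∎

### B.2 Sensitivities Shared by Two Metrics

From here through Appendix D, let $F_1,F_2$ have the same label. Objects without an index refer to either metric.

We do not assume that the label is differentiable. In the spirit of generalized gradients (Clarke, 1983), define
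$$\mathcal W_i(f)=\bigcap_{\delta>0}\overline{\operatorname{conv}}\,\big\{w^i_{g,g'}:\|g-f\|_{L^2},\|g'-f\|_{L^2}<\delta\big\},\qquad\mathcal W=\mathcal W_1\cap\mathcal W_2.$$
By (3), all these sets lie in one compact subset of $C(M)$. Their graphs are closed in $L^2\times C(M)$.

**Lemma 6.** *Each $\mathcal W(f)$ is nonempty. Each $w\in\mathcal W_i(f)$ equals $W(0)$ for a function $W$ that satisfies (3) and, with $u=P_t^if$,*
$$-\partial_tW=\operatorname{div}\big(A_i(\nabla u)\nabla W\big)\quad\text{on }\{\nabla u\ne0\}.\tag{6}$$

*Proof.* If $\mathcal W(f)$ were empty, the two compact convex hulls would be disjoint for some $\delta$. Some $h\in L^2$ would separate them strictly. This contradicts (4) with $f'=f+sh$ and $s$ small.

As $g,g'\to f$, the coefficient $\bar A_{g,g'}$ tends in measure to $A(\nabla u)$ on $\{\nabla u\ne0\}$. By (3), the error of $W[\bar A_{g,g'}]$ in the weak form of (6) tends to zero for each test function. This bound and (3) pass to convex combinations and to uniform limits. ∎

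For smooth $f$, (P2) shows that $u$ and $W$ are smooth near $\{\nabla f\ne0\}\times\{0\}$. Suppose $f_n\to f$ in $C^2$, with $f_n$ bounded in $C^k$. Then $u_n$ and $W_n$ are bounded in parabolic $C^{k-1}$ on a fixed cylinder around each point of that set. For $W_n$ these are interior estimates, since (6) runs toward $t=0$.

### B.3 Minimal Selections

Limiting arguments will give us *some* element of $\mathcal W(f)$ with a desired property. To combine such properties we use minimal set-valued maps (Phelps, 1993, Chapter 7).

A *selection* is a set of pairs $(f,w)$, with $f$ smooth and $w\in\mathcal W(f)$, in which every smooth $f$ occurs. Compactness and Zorn's lemma give a selection $\mathcal G$ that is minimal among those relatively closed in $L^2\times C(M)$. They also give $\mathcal G'\subset\mathcal G$, minimal among selections relatively closed in $C^{10}\times C(M)$.

Consider a continuous equation in the derivatives of $f$ and $w$ up to order three at a point $x$. By the estimates above, the pairs that either satisfy it or have $\nabla f(x)=0$ form a closed subset of $\mathcal G'$. Minimality gives:

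**(M)** If every smooth $f$ with $\nabla f(x)\ne0$ has some $w\in\mathcal G'(f)$ satisfying the equation, then all such pairs satisfy it.

We say that a relation *holds on $B$* if every $(f,w)\in\mathcal G'$ satisfies it on $B\cap\{\nabla f\ne0\}$.

## Appendix C. Recovery at Non-Euclidean Points

### C.1 Response to a Ripple

In a coordinate ball, define
$$a=A(\xi)[\omega,\omega],\qquad G=C(\xi)[\eta,\cdot,\cdot],\qquad g=G[\omega,\omega],\qquad b=\frac g{2a}=\frac12\,\eta\cdot\partial_\xi\log a.$$
Substituting $\xi=\nabla u$ and $\eta=\nabla W$ makes these functions of $(x,t,\omega)$. Define a symbol $b'$ of degree $-2$ in $\omega$ by
$$2ab'=\partial_tb+\tfrac14\{a,b\}_2-\tfrac12b\,\partial_i\partial_jA^{ij}+\tfrac14\partial_i\partial_jG^{ij}.\tag{7}$$
Here derivatives in $x,t$ are total derivatives, and
$$\{a,b\}_2=a_{\omega_i\omega_j}b_{x_ix_j}-2a_{\omega_ix_j}b_{x_i\omega_j}+a_{x_ix_j}b_{\omega_i\omega_j}.$$
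When $u,W$ solve (1) and (6), the value of $b'$ at $t=0$ depends only on derivatives of $f,w$ up to order three.

We write $\operatorname{Op}$ for Weyl quantization (Hörmander, 1985, §18.5). Symbols are cut off near $\omega=0$ and outside a neighborhood of the ball under consideration.

**Lemma 7.** *Let $f$ be smooth with $\nabla f\ne0$ on a closed coordinate ball $\bar B$. For $\chi,\zeta\in C_c^\infty(B)$, $\omega\ne0$, and $\vartheta\in\mathbb R$, put*
$$\phi_\lambda=\chi\cos(\lambda\omega\cdot x),\qquad\psi_\lambda=\zeta\cos(\lambda\omega\cdot x-\vartheta).$$
*Let $s=\lambda^{-k}$, with $k>10$ fixed and large in terms of $d$, and let $w_\lambda=W_\lambda(0)\in\mathcal W(f+s\phi_\lambda)$. Then, as $\lambda\to\infty$,*
$$s^{-1}\langle w_\lambda,\psi_\lambda\rangle=-\langle\operatorname{Op}(b+b')\phi_\lambda,\psi_\lambda\rangle+O(\lambda^{-4}),\tag{8}$$
*where $b,b'$ are formed from $u=P_tf$ and $W_\lambda$ at $t=0$.*

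*Proof.* Let $u_\lambda=P_t(f+s\phi_\lambda)$. Choose a cylinder around $\bar B\times\{0\}$ on which the gradients of $u,u_\lambda$ are bounded away from zero and $W_\lambda$ is bounded in $C^{k-1}$. Let $\rho(x,t)$ be a cutoff supported there and equal to one near $\bar B\times\{0\}$. Extend $L=\operatorname{div}(A(\nabla u)\nabla)$ from $\operatorname{supp}\rho$ to a smooth, uniformly elliptic operator of the same form on $\mathbb R^d$, with constant coefficients at infinity.

Let $v,v'$ solve $\partial_tv=Lv$ with data $\phi_\lambda,\psi_\lambda$. For every real $j$, they are $O(\lambda^j)$ in $L_t^\infty\mathsf H^j\cap L_t^2\mathsf H^{j+1}$. Taking $j$ very negative and using local regularity shows that they are $O(\lambda^{-\infty})$, in all Sobolev norms, away from $\bar B\times\{0\}$.

Thus $u+s\rho v$ solves (1) up to an error $O(s^2\lambda^N)$, where $N$ depends only on $d$. The energy estimate and Taylor's formula give
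$$A(\nabla u_\lambda)-A(\nabla u)=s\,C(\nabla u)[\nabla(\rho v),\cdot,\cdot]+O(s^2\lambda^N)$$
in $L^2$ of the cylinder. Test the equation of $W_\lambda$ with $\rho v'$. For $k\ge N+5$ this yields
$$-s^{-1}\langle w_\lambda,\psi_\lambda\rangle=\int\langle Dv,v'\rangle\,dt+O(\lambda^{-4}),\qquad D=-\operatorname{div}(\rho^2G\nabla).\tag{9}$$

Let $Q=\operatorname{Op}(\rho^2(b+b'))$. The Weyl symbol of $-L$ is $a+\frac14\partial_i\partial_jA^{ij}$, and that of $D$ has the same form. The anticommutator of $\operatorname{Op}(a)$ and $\operatorname{Op}(b)$ has symbol $2ab-\frac14\{a,b\}_2$ modulo order $-2$. By $g=2ab$ and (7), the operator
$$\partial_tQ+LQ+QL+D$$
therefore has order $-2$, apart from a term whose symbol vanishes near $\bar B\times\{0\}$. Only finitely many derivatives of $W_\lambda$ enter the bounds, so they are uniform for large $k$.

Since $v,v'$ are $O(\lambda^{-2})$ in $L_t^2\mathsf H^{-1}$, integrating $\frac d{dt}\langle Qv,v'\rangle$ gives
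$$\int\langle Dv,v'\rangle\,dt=\langle Q(0)\phi_\lambda,\psi_\lambda\rangle+O(\lambda^{-4}).$$
Together with (9), this proves (8). ∎

**Lemma 8.** *Let $B$ be a coordinate ball, and evaluate all symbols at $t=0$.*

*(i) The relation $b_1=b_2$ holds on $B$.*

*(ii) If $H_2=c(x)H_1$ over $B$, then $b_1'=b_2'$ holds on $B$.*

*(iii) Suppose $R(x,\nabla f,\nabla^2f,\nabla w,\nabla^2w)=0$ holds on $B$, where $R$ is smooth for $\nabla f\neq0$ and linear in $(\nabla w,\nabla^2w)$. Let $\alpha(\theta)$ and $\beta(\theta)$ be its derivatives in $\nabla^2w$ and $\nabla^2f$, respectively, in the direction $\theta\otimes\theta$. Then $\beta(\theta)=\alpha(\theta)\,b|_{\omega=\theta}$ holds on $B$ for all $\theta\ne0$.*

*Proof.* Fix $f$ and a point where $\nabla f\ne0$, and take $\chi=1$ near that point. Choose $w_\lambda\in\mathcal G'(f+s\phi_\lambda)$. Along a subsequence, $w_\lambda\to w\in\mathcal G'(f)$, and both functions $W_\lambda^i$ converge locally in $C^{k-2}$ to solutions of (6). By (M), it suffices to prove each assertion for this $w$.

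For a symbol $q$ that is even and homogeneous of degree $j$, and for $\vartheta=0$,
$$\langle\operatorname{Op}(q)\phi_\lambda,\psi_\lambda\rangle=\tfrac12\lambda^j\int\chi\zeta\,q(x,\omega)\,dx+O(\lambda^{j-1}).$$
The left side of (8) is the same for both metrics, and $\zeta$ is arbitrary. This proves (i).

In (ii), $b_1$ and $b_2$ are the same function of $(x,\xi,\eta,\omega)$. Subtract the two versions of (8), multiply by $\lambda^2$, and pass to the limit.

For (iii), take $\omega=\theta$. The relation at $(f+s\phi_\lambda,w_\lambda)$ reads
$$R(f,w_\lambda)=s\lambda^2\beta(\theta)\phi_\lambda+O(s\lambda).$$
Pair it with $(s\lambda^2)^{-1}\zeta\cos(\lambda\theta\cdot x)$. On the left, integrate by parts to remove all derivatives from $w_\lambda$, and apply (8) to each resulting term. The limit is $\int\chi\zeta\,\alpha b=\int\chi\zeta\,\beta$. ∎

### C.2 Absence of First-Order Relations

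**Lemma 9.** *Let $B$ be a coordinate ball in $U_1$ or in $U_2$, and let $Z(x,\xi)$ be a vector depending smoothly on $x\in B$ and $\xi\ne0$. If $Z(x,\nabla f)\cdot\nabla w=0$ holds on $B$, then $Z=0$.*

*Proof.* We first show that any relation of this form implies
$$Z(x,\xi)\cdot\nabla w=0\ \text{ holds on }B\quad\text{for every fixed }\xi\ne0.\tag{10}$$
Let $\Gamma\subset B$ be a compact integral curve of $Z(\cdot,\xi)$. It has measure zero. So every smooth $f$ is an $L^2$ limit of smooth functions $f_n$ equal to $\xi\cdot x$ near $\Gamma$. The elements of $\mathcal G'(f_n)$ are constant on $\Gamma$, and hence so is some element of $\mathcal G(f)$. The pairs in $\mathcal G$ with $w$ constant on $\Gamma$ thus form a closed selection. By minimality it is all of $\mathcal G$, which proves (10).

Now suppose $Z\ne0$. After shrinking $B$, some field $Y=Z(\cdot,\xi_0)$ vanishes nowhere on it. By (10), the relation $Y\cdot\nabla(Y\cdot\nabla w)=0$ holds on $B$. Lemma 8(iii) gives $(Y\cdot\theta)^2\,b|_{\omega=\theta}=0$. By continuity in $\theta$, the relation $C(\nabla f)[\nabla w,\theta,\theta]=0$ holds for all $\theta$.

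This is another first-order relation. So (10) gives $C(\xi)[\nabla w,\theta,\theta]=0$ for all $\xi,\theta$. By Lemma 4(i), $\nabla w=0$ holds on $B$.

Take a Morse function $f\in\mathcal O$ and $w\in\mathcal G'(f)$. The set $\{\nabla f\ne0\}$ is connected and dense, so (P3) makes $w$ constant on $M$. But Lemma 5 gives $\langle w,z\rangle\ge1$ with $z$ of mean zero, a contradiction. ∎

### C.3 The Metric up to Scale

**Proposition 10.** *The sets $U_1$ and $U_2$ coincide. On this common set $U$, we have $H_2=cH_1$ with $c$ locally constant.*

*Proof. Shape of the unit balls.* Lemma 8(i) is a first-order relation with $Z=\partial_\xi\log(a_2/a_1)$. By Lemma 9, $a_2/a_1$ is independent of $\xi$ over $U_1$. That is,
$$a_2(\xi)\,a_1(\xi_0)=a_1(\xi)\,a_2(\xi_0)$$
as polynomials in $\omega$. By Lemma 4(ii), the prime $a_1(\xi_0)$ does not divide every $a_1(\xi)$. So it divides $a_2(\xi_0)$. Hence $a_2(\xi)=c(x)a_1(\xi)$ for all $\xi$, which gives $H_2=cH_1$ and $U_1\subset U_2$. The reverse inclusion follows by symmetry.

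*Size of the unit balls.* Put $\gamma=\nabla c$, and let unindexed objects refer to $F_1$. At $t=0$ we have $a_2=ca$, $G_2=cG$, $b_2=b$, and
$$\partial_tu_2=c\,\partial_tu+\gamma\cdot J,\qquad\partial_tW_2=c\,\partial_tW-A[\gamma,\nabla w].$$
Subtract $c$ times (7) for $F_1$ from (7) for $F_2$. The third derivatives cancel, and Lemma 8(ii) gives the relation
$$\begin{aligned}0={}&b_\xi\cdot\big(\gamma\operatorname{div}J+\nabla(\gamma\cdot J)\big)-b_\eta\cdot\big(\gamma\operatorname{div}(A\nabla w)+\nabla(A[\gamma,\nabla w])\big)\\&+\tfrac12\gamma_i\big(a_{x_j}b_{\omega_i\omega_j}-a_{\omega_j}b_{x_j\omega_i}\big)-b\,\gamma_i\partial_jA^{ij}+\tfrac12\gamma_i\partial_jG^{ij}+R_0.\end{aligned}$$
Here $R_0$ collects the remaining terms containing $\nabla^2c$. It is linear in $\nabla w$ and involves no second derivatives of $f$ or $w$.

Apply Lemma 8(iii) and evaluate at $\theta=\xi=\nabla f(x)$. By (2), $b|_{\omega=\xi}=0$, so $\beta(\xi)=0$.

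To compute $\beta(\xi)$, note that adding $\xi\otimes\xi$ to $\nabla^2f$ changes $\partial_j[q(x,\nabla f)]$ by $m\xi_jq$ whenever $q$ has degree $m$ in $\xi$. The degrees of $J,A,G,b$ are $1,0,-1,-1$, and $\xi_jG^{ij}=0$. Therefore
$$2H\,b_\xi\cdot\gamma-(\gamma\cdot J)\,b+A[\xi,\omega]\,b_\omega\cdot\gamma=0.\tag{11}$$
This is a first-order relation. By Lemma 9 it is an identity in $(x,\xi,\eta,\omega)$ over $U$.

Fix $x\in U$, and choose $\xi,\eta$ for which $g$ is not the zero polynomial in $\omega$. Multiplying (11) by $a^2$ and reducing modulo $a$ shows that $a$ divides
$$g\cdot\big(H\,C[\gamma,\omega,\omega]+A[\xi,\omega]A[\gamma,\omega]\big).$$
Since $g$ vanishes at $\omega=\xi$, it is not a multiple of $a$. Hence, for some number $\kappa$,
$$H\,C[\gamma,\omega,\omega]+A[\xi,\omega]A[\gamma,\omega]=\kappa A[\omega,\omega].$$
Polarize and put $\xi$ in one slot. By (2), $H\gamma+\frac12A[\gamma,\xi]\xi=\kappa\xi$, so $\gamma=\tau\xi$ for some $\tau$. The identity becomes $\tau A[\xi,\omega]^2=\kappa A[\omega,\omega]$. Comparing ranks gives $\tau=0$. ∎

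## Appendix D. Recovery at Euclidean Points

Let $V=M\setminus\bar U$. Both metrics are Riemannian on $V$.

### D.1 Heat from a Point Source

Fix $x_0\in V$ and smooth probability densities $\rho_n$ with supports shrinking to $x_0$. For bounded $h$, apply (3) and (4) with arbitrary observation points and times. This shows that $P_t(\rho_n+h)$ converges locally uniformly for $t>0$. Call the limit $P_t(\delta_{x_0}+h)$.

The two metrics have equal labels on these data as well. The difference of two such solutions is a limit of functions bounded in the energy space. It therefore solves the secant equation with datum $h'-h$, is bounded by $\|h'-h\|_\infty$, and satisfies (4).

Let $u_0=P_t\delta_{x_0}$, which obeys the Gaussian bounds of (P1). Put $r(x)=\operatorname{dist}_F(x,x_0)$. Let $\mathcal D$ be the complement of the cut locus of $x_0$ for the reversed metric. This set is open, dense, and star-shaped in normal coordinates (Bao et al., 2000, Chapter 8). These coordinates are smooth at $x_0$ because $x_0\in V$.

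The next lemma adapts the expansion of Minakshisundaram and Pleijel (1949). An integrated form of its leading term is due to Ohta and Suzuki (2024).

**Lemma 11.** *There is $q\in C^\infty(\mathcal D\times[0,1])$ such that, locally uniformly on $\mathcal D$,*
$$\log u_0=l+O(t^\infty),\qquad l=-\frac{r^2}{4t}-\frac d2\log t+q.$$
*The coefficient $A_0=A(\nabla u_0)$ extends smoothly to $\mathcal D\times\{0\}$.*

*Proof. Formal solution.* A function $e^l$ solves (1) when
$$\mathcal N(l):=\partial_tl-\operatorname{div}J(\nabla l)-2H(\nabla l)=0.$$
For $p=-\nabla r^2/4$ we have $2H(p)=r^2/4$ and $2J(p)=-r\partial_r$. Expand $q\sim\sum q_jt^j$. The coefficients must satisfy
$$r\partial_rq_0=\tfrac d2+\operatorname{div}J(p),\qquad(j+r\partial_r)q_j=\text{an expression in }q_0,\dots,q_{j-1}.$$
The right sides are smooth, since $J$ is linear near $x_0$ and $p\ne0$ elsewhere. The first vanishes at $x_0$. Integration along rays gives smooth solutions, and Borel's lemma gives $q$ with $\mathcal N(l)=O(t^\infty)$. Choose $q_0(x_0)$ so that $e^l\mu\to\delta_{x_0}$.

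*A rough upper bound.* Given $\delta>0$, smooth $r$ to a function $\varphi$ with $|\varphi-r|\le\delta$ and $F^*(-\nabla\varphi)\le1$. For large $K=K(\delta)$ and every $\nu>0$, the function
$$K\exp\big(-\nu(\varphi-2\delta)+(\nu^2+K\nu)t\big)$$
is a supersolution. By (P1) it dominates $u_0$ on $\{r=\delta\}$, and hence on $\{r\ge\delta\}$. Taking $\nu=r/2t$ and then $\delta\to0$ gives
$$t\log u_0\le-r^2/4+o(1),\tag{12}$$
uniformly away from $x_0$.

*Barriers.* Given a compact subset of $\mathcal D$, choose a smooth positive function $\varrho$ of the direction at $x_0$, and put $\sigma=r/\varrho-1$. We can arrange that the compact set lies in $\{\sigma\le0\}$ and that $\{\sigma\le\sigma_0\}\Subset\mathcal D$ for some $\sigma_0>0$.

Let $m\ge4$ and $\beta=\kappa\sigma_+^m$. Since $p\neq0$ on $\operatorname{supp}\beta$, convexity of $H$ gives
$$t^2\mathcal N(l+\beta/t)=r\partial_r\beta-\beta-\mathcal E+O(t\sigma_+^{m-2})+O(t^\infty),\qquad0\le\mathcal E\le\Lambda|\nabla\beta|^2.$$
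Also $r\partial_r\sigma_+^m-\sigma_+^m\ge m\sigma_+^{m-1}$, and $t\sigma_+^{m-2}\le\delta\sigma_+^{m-1}+O_\delta(t^{m-1})$ for every $\delta>0$. Take $\kappa_+>0$ small, $\kappa_->0$ large, and then $K$ large. The functions
$$l_\pm=l\pm\big(\kappa_\pm\sigma_+^m/t+Kt^{m-2}\big)$$
satisfy $\pm\mathcal N(l_\pm)\ge0$ on $\{\sigma<\sigma_0\}$ for small $t$.

On $\{\sigma=\sigma_0\}$ we have $l_-\le\log u_0\le l_+$ for small $t$, by the Gaussian lower bound and (12). All three of $u_0,e^{l_+},e^{l_-}$ concentrate to $\delta_{x_0}$ as $t\to0$. Pair their differences with the Dirichlet Green functions of the secant equations, which are bounded near $t=0$ and continuous at $(x_0,0)$. The initial contributions vanish, so $l_-\le\log u_0\le l_+$ throughout. As $m$ is arbitrary, the expansion follows.

*Derivatives.* Let $x_1$ range over a compact subset of $\mathcal D\setminus\{x_0\}$, and let $t_1$ be small. Around $(x_1,t_1)$, rescale space by $t_1$ and time by $t_1^2$, and divide by $e^{l(x_1,t_1)}$. On the unit cylinder, $e^l$ then has bounded derivatives and a gradient bounded away from zero.

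Suppose a solution of (1) is within a small $\delta$ of $e^l$ there. By (P2) and interpolation, its gradient is also bounded away from zero. Schauder estimates and interpolation then put it within $O_j(\delta^{1/2})$ of $e^l$ in $C^j$, on a smaller cylinder, for every $j$.

Applied to $u_0$, this gives $A_0=A(p+t\nabla q)+O(t^\infty)$ with all derivatives. Near $x_0$ the coefficient does not depend on $\nabla u_0$. ∎

### D.2 Reading the Arrival Time

Let $\phi,\psi$ be smooth functions on $\mathbb R^d/\mathbb Z^d$, with $\phi$ Morse and $\psi$ of mean zero. On a coordinate ball $B\Subset\mathcal D\setminus\{x_0\}$, define the smooth vector field
$$m_\psi(x)=\int_{\mathbb R^d/\mathbb Z^d}A(x,\nabla\phi(z))\nabla\psi(z)\,dz.$$

**Lemma 12.** *Put $\epsilon=\lambda^{-1/4}$. Let $h$ be a smooth function depending on $\lambda$, with $|h|\le1$ on $M$ and*
$$\nabla h=(\nabla\phi)(x/\epsilon)+o(1),\qquad\nabla^2h=O(1/\epsilon)\quad\text{uniformly on }B.$$
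*Let $h'$ satisfy the same conditions. Let $W=W[\bar A]$, where $\bar A$ is the secant coefficient of the data $\delta_{x_0}+e^{-\lambda}h$ and $\delta_{x_0}+e^{-\lambda}h'$. Then, for $\zeta\in C_c^\infty(B)$ and $\lambda\to\infty$,*
$$\big\langle W(0),\lambda\epsilon\,\zeta\,\psi(\cdot/\epsilon)\big\rangle=\tfrac14\big\langle W(0),\operatorname{div}(r^2\zeta\,m_\psi)\big\rangle+o(1).$$

*Proof.* Let $u$ be either solution, so that $|u-u_0|\le e^{-\lambda}$. Use the fast time $\tau=\lambda t$. All estimates are local in $B$, and $\delta>0$ is arbitrary.

*After arrival.* Suppose $\tau\ge(1+\delta)r^2/4$ and $t$ is below a small constant. By Lemma 11, $|u-u_0|/u_0$ is exponentially small in $\lambda$. The rescaling in that proof, with $u_0$ in place of $e^l$, gives $\bar A=A_0+O(\lambda^{-\infty})$ with all derivatives. Fix $\tau_*>\sup_Br^2/4$. By interior estimates, $W_*=W(\tau_*/\lambda)$ is bounded in $C^j_{\rm loc}(B)$ for every $j$.

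*Before arrival.* Consider a cylinder starting at $t=0$ on which $\tau\le(1-\delta)r^2/4$. There $u_0\le e^{-\lambda}$ for large $\lambda$. So $v=e^\lambda u-h$ satisfies $|v|\le3$ and $v(0)=0$. It solves an admissible linear equation with source $\operatorname{div}J(\nabla h)=O(1/\epsilon)$.

The local energy inequality first gives $\sup_t\|v\|_{L^2}^2\lesssim(\lambda\epsilon)^{-1}$. A second application gives
$$\iint|\nabla v|^2\,dx\,d\tau\lesssim(\lambda\epsilon)^{-1}+\epsilon^{-1}(\lambda\epsilon)^{-1/2}\to0.$$
Since $\phi$ has finitely many critical points, $\bar A-A^\sharp\to0$ in $dx\,d\tau$-measure on $B\times(0,\tau_*)$, where
$$A^\sharp=\begin{cases}A\big(x,(\nabla\phi)(x/\epsilon)\big),&\tau<r^2/4,\\A_0(x,0),&\tau>r^2/4.\end{cases}$$

*The adjoint gradient hardly changes.* Let $\|\cdot\|_*$ denote local $L^2(dx\,d\tau)$ norms on $B\times(0,\tau_*)$. The bounded function $X=W-W_*$ vanishes at $\tau_*$ and solves
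$$-\lambda\,\partial_\tau X=\operatorname{div}(\bar A\nabla X)+\operatorname{div}(\bar A\nabla W_*).$$
The energy inequality gives $\lambda\|X\|_*^2+\|\nabla X\|_*^2\lesssim1$.

Smooth $A^\sharp$ near $\tau=r^2/4$ and near the critical points of $\phi$. For large $\lambda$ this gives $\bar A\nabla W_*=S+S'$, with $\|S'\|_*\le\delta$ and $\operatorname{div}S=O_\delta(1/\epsilon)$. The energy inequality now yields
$$\|\nabla X\|_*^2\lesssim\delta+O_\delta(\epsilon^{-1}\lambda^{-1/2}).$$
Hence $\|\nabla X\|_*\to0$.

*Conclusion.* Since $\psi$ has mean zero, $\langle W_*,\zeta\psi(\cdot/\epsilon)\rangle=O(\epsilon^\infty)$. Integrating the equation for $W$ over $0<\tau<\tau_*$ therefore gives
$$\begin{aligned}\big\langle W(0),\lambda\epsilon\,\zeta\psi(\cdot/\epsilon)\big\rangle&=-\iint\zeta\,A^\sharp\big[\nabla W_*,(\nabla\psi)(x/\epsilon)\big]\,dx\,d\tau+o(1)\\&=-\tfrac14\int r^2\zeta\,m_\psi\cdot\nabla W_*\,dx+o(1).\end{aligned}$$
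The second line is periodic averaging, under which the region $\tau>r^2/4$ contributes nothing. Integrate by parts and use $\|W_*-W(0)\|_\infty\to0$, which follows from (3). ∎

### D.3 From Distances to the Metric

Let $\varpi=\int\operatorname{dist}(\cdot,y)\,d\mu-\operatorname{dist}(\cdot,y)$, a function of mean zero. For $T\le1$, (P1) gives $\langle W[\bar A](0),\operatorname{dist}(\cdot,y)\rangle\lesssim\sqrt T$. So there are $T_0,\kappa_0>0$, depending only on $M$, $\mu$, and the ellipticity of $F_1$, such that
$$\langle W[\bar A](0),\varpi\rangle\ge\kappa_0\tag{13}$$
for all $T\le T_0$ and all secant coefficients of $F_1$. This is our only use of short times.

**Proposition 13.** *If $U$ and $V$ are nonempty and $T\le T_0$, then $H_2=cH_1$ on $M$ for a constant $c$.*

*Proof.* Fix $x_0\in V$. We claim that
$$r_1^2=c\,r_2^2\quad\text{on }U.\tag{14}$$
Otherwise, by continuity, (14) fails at some $x_1\in U\cap\mathcal D_1\cap\mathcal D_2$.

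*Choice of pattern.* By Lemma 4(i), choose a basis $C_1(x_1,\xi_j)[\cdot,\omega_j,\omega_j]$, $1\le j\le d$. Choose a periodic Morse function $\phi$ with gradient $\xi_j$ and Hessian $\omega_j\otimes\omega_j$ at distinct points $z_j$. Let $\psi_j$ be one minus a narrow probability density at $z_j$. Integration by parts shows that $m_{\psi_j}(x_1)$, computed for $F_1$, is close to the $j$th basis vector.

So there is a ball $B\Subset U\cap\mathcal D_1\cap\mathcal D_2$ around $x_1$ on which the fields $m_j=m_{\psi_j}$ form a frame and $r_1^2\ne cr_2^2$. The corresponding fields for $F_2$ are $cm_j$.

*A detectable flux.* Let $u_0$ and $A_0$ belong to $F_1$. Consider the functions $W$ that satisfy (3), the inequality in (13), and $-\partial_tW=\operatorname{div}(A_0\nabla W)$ wherever $\nabla u_0\ne0$ or $x\in V$. Their traces $W(0)$ form a compact convex set $\mathcal K\subset C(M)$.

No element of $\mathcal K$ is constant on $B$. Indeed, Lemma 11 and (P3) would make it constant on $\mathcal D_1$, hence on $M$, contrary to (13). By the Hahn–Banach theorem, there is a smooth vector field $Y$, compactly supported in $B$, with
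$$\langle w,\operatorname{div}Y\rangle\ge1\quad\text{for all }w\in\mathcal K.$$

*Two inputs that distinguish the metrics.* Write $Y=\frac14(r_1^2-cr_2^2)\sum_j\zeta_jm_j$ with $\zeta_j\in C_c^\infty(B)$, and put
$$\Psi=\sum_j\Big(\lambda\epsilon\,\zeta_j\psi_j(\cdot/\epsilon)-\tfrac14\operatorname{div}(c\,r_2^2\zeta_jm_j)\Big).$$
Let $h$ be $\epsilon\phi(\cdot/\epsilon)$ times a cutoff equal to one on $B$, and let $h'=h+\lambda^{-3}\Psi$. Both satisfy the hypotheses of Lemma 12.

Equality of labels and (4) give $\langle W^1(0),\Psi\rangle=\langle W^2(0),\Psi\rangle$. By Lemma 12, the right side tends to zero, and the left side is $\langle W^1(0),\operatorname{div}Y\rangle+o(1)$. As in Lemma 6, every limit point of $W^1(0)$ lies in $\mathcal K$. This contradiction proves (14).

*Recovery on $V$.* Take a ball $B\subset U$, on which $c$ equals a constant $c_0$. By (14),
$$\operatorname{dist}_1(x,\cdot)=\sqrt{c_0}\,\operatorname{dist}_2(x,\cdot)\quad\text{on }V,\text{ for all }x\in B.$$
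For $x\in B\cap\mathcal D_1$ the minimizing $F_1$-geodesic from $x$ to $x_0$ is unique, so these functions are differentiable at $x_0$. The differential of a distance function has dual norm one. Hence $H_2(x_0,\xi)=c_0H_1(x_0,\xi)$ when $\xi$ is dual to the final velocity of that geodesic.

As $x$ varies, these covectors fill an open set of directions. Both sides are quadratic, so $H_2=c_0H_1$ at $x_0$. Since $B$ and $x_0$ were arbitrary, one constant works on the dense set $U\cup V$, and hence on $M$. ∎

## Appendix E. Proofs of the Main Results

### E.1 Proof of Theorem 1(a) and (b)

Let $F_1=F$, and let $F_2$ have the same label. If $U$ is dense, Proposition 10 and continuity give $H_2=cH_1$ on $M$. The function $c$ is smooth and has zero differential on $U$, so it is constant. If $U$ is nonempty but not dense, and $T\le T_0$, Proposition 13 gives the same conclusion.

Thus $P_t^2=P_{ct}^1$. If $c\ne1$, the common label satisfies $\ell=\ell\circ P_s^1$ with $s=|c-1|T>0$. By the Poincaré inequality, $P^1_{ns}f\to\int f\,d\mu$ in $L^2$ as $n\to\infty$. So $\ell(f)=\int f\,d\mu$ for every $f$.

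But Lemma 5 and (4) give $\ell(f+\delta z)\ge\ell(f)+\delta$ for $f\in\mathcal O$ and small $\delta>0$, although $z$ has mean zero. Hence $c=1$. ∎

### E.2 Proof of Theorem 2

Construct $\varphi_k$ and $Z_k$ for $F_1$ as in Lemma 5. Using these same functions and sets, define $A_\infty^2$, $J_k^2$, and the flows $P^{2,(k)}$ for $F_2$. Suppose $P_T^{1,(k-1)}=P_T^{2,(k-1)}$, which is true for $k=1$.

Then $u(t)=P_t^{2,(k-1)}\varphi_k$ satisfies $u(T)=e^{-\lambda_kT}u(0)$. Its Rayleigh quotient $\mathcal R=\|u\|^{-2}\int J^2_{k-1}(\nabla u)\cdot\nabla u\,d\mu$ takes the same value at $0$ and $T$, and
$$\mathcal R'=-2\|\partial_tu+\mathcal Ru\|^2/\|u\|^2.$$
So $u(t)=e^{-\lambda_kt}\varphi_k$, that is, $-\operatorname{div}(A^2_\infty\nabla\varphi_k)=\lambda_k\varphi_k$. Now (5) applies to both metrics and gives $P_T^{1,(k)}=P_T^{2,(k)}$.

By induction, the two operators $\operatorname{div}(A_\infty^i\nabla)$ share a complete eigenbasis and its eigenvalues. Their quadratic forms agree, so $A_\infty^1=A_\infty^2$ almost everywhere. Since $\mu(Z_\infty)=0$, almost every $x$ has a covector $\xi\ne0$ with $A_1(x,\xi)=A_2(x,\xi)$.

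On $U$, this forces $c=1$ in Proposition 10. Off $U$, neither tensor depends on $\xi$. Thus $H_1=H_2$ almost everywhere, and by continuity everywhere. ∎

### E.3 Proof of Corollary 3

The metrics in $\mathcal F$ share an ellipticity constant. By (P1), (P4), and (4), the label $\ell_{F'}(f)$ is jointly continuous in $(F',f)$, and $|\ell_{F'}(f)|\lesssim\|f\|_{L^2}$. The squared residual is therefore an integrable random element of the separable Banach space $C(\mathcal F)$.

By the strong law of large numbers in that space, the empirical loss converges almost surely, and uniformly, to
$$\mathbb E\big(\ell_{F'}(f_1)-\ell_F(f_1)\big)^2+\mathbb E\,e_1^2.$$
Full support and Theorem 1 make $F$ the unique minimizer of this continuous function. Every limit point of $\widehat F_N$ is a minimizer, and $\mathcal F$ is compact, so $\widehat F_N\to F$. ∎
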